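\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,paralist,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{The Exact Rate of Privacy Amplification by Iteration\\ for ADMM with Arbitrary Linear Constraints}
\author{Claude}
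\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In noisy gradient ADMM, only the primal variable is masked. Chan, Xie and Zhao proved that this method amplifies privacy by iteration at the same rate as gradient descent, provided that the constraint matrix is first brought to full row rank. That step changes the algorithm on standard applications such as the graph-guided fused lasso. We determine what happens when ADMM is run on the constraints as given.

At a fixed stopping time there is no amplification in general. The dual variable can store a user's data where no noise reaches it, and return it to the model in the last iteration. This happens for the fused lasso on every simple graph with a cycle. When data are reused, the privacy loss of the last model can grow linearly in the number of iterations, even for strongly convex quadratic losses.

Our main result is that random stopping restores amplification, at a new rate. If the method stops at a uniformly random one of $N$ iterations and releases the primal variable, then the worst-case privacy loss of a user is
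\[
\Theta\big(N^{-(3-\sqrt3)/2}\big)=\Theta\big(N^{-0.633\ldots}\big)
\]
times its local privacy loss, in Kullback--Leibler divergence and for a range of R\'enyi orders. The constants are absolute. They do not depend on the constraints, the regularizer, the penalty parameter or the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{alternating direction method of multipliers} (ADMM) minimizes a sum $f(x)+g(y)$ of convex functions subject to $Ax+By=c$. In learning problems, $f$ is a loss on private data and $g$ is a public regularizer. A main reason to use ADMM is that it handles a penalty such as $\|Ax\|_1$ with only soft thresholding and linear algebra. The matrix $A$ in such a penalty often has more rows than columns. For example, private ADMM has been applied to the graph-guided fused lasso with $A$ equal to a graph matrix stacked on the identity~\cite{XSL}.

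We consider the noisy gradient variant studied by Chan, Xie and Zhao~\cite{CXZ}. Iteration $t$ queries one gradient of the loss $f_t$ of user $t$, and adds Gaussian noise to $x$. The dual variable $\lambda$ receives no noise. Each user thereby obtains a \emph{local} privacy guarantee $\eps$ against an observer of all iterates. \emph{Privacy amplification by iteration}~\cite{FMTT} asks how much better the guarantee is against an observer of the last iterate. For noisy gradient descent, $T$ further iterations divide the loss by $T$. Stopping at a random one of $N$ iterations then protects all users, with a factor $O(\log N/N)$.

The same rates are proved for ADMM in~\cite{CXZ}, under the assumption $A=[\I\,|\,D]$. In that case the noise in $x$ reaches every coordinate of $\lambda$ one iteration later. A general program is put in this form by Gaussian elimination, and the surplus constraints are moved into $g$. The resulting program is equivalent, but the resulting algorithm is different. For the penalty $\|Ax\|_1$, its $y$-update is a generalized lasso problem in place of a thresholding step. It is suggested informally in~\cite{CXZ} that without elimination the final $\lambda$ may leak when $A$ has very many rows. This leaves open whether ADMM, run on the given constraints, amplifies the privacy of the model~$x$.

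\para{Our Contribution.}
We answer this question with matching upper and lower bounds. The difficulty is the component of $\lambda$ in $\ker A^\top$. It can act as a noiseless memory, so the divergence between the full states of two runs need not decay. Earlier amplification proofs bound exactly that divergence. We use two ideas instead.
\begin{compactitem}
\item \emph{Coupling on many time scales.} We bring the primal variables of two runs together and let their dual variables stay apart. A difference between the duals can be held for free, but moving it into $x$ uses it up. Convexity lets us turn any coupling into a better one on a shorter window, and we repeat this on $O(\log\log N)$ nested windows.
\item \emph{Recursive noise cancellation.} For the lower bound, one coordinate of $x$ shows a faint copy of the stored data. Other coordinates show the noise that hides this copy, using the same construction on a shorter time scale.
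\end{compactitem}
The two arguments lead to the same recurrence.

\para{Our Informal Statements.}
Let $\rho=(3-\sqrt3)/2$.
\begin{compactitem}
\item With random stopping, every user has privacy loss $O(\eps N^{-\rho})$, on every instance (Theorem~\ref{th:upper} and Corollary~\ref{cor:all}).
\item This is optimal up to an absolute constant, already for linear losses and a consensus constraint with two copies of $x$ (Theorem~\ref{th:lower}).
\item With a fixed stopping time, amplification fails for every nonzero $A$ with dependent rows, for a suitable regularizer. For a graph with a cycle, the $\ell_1$ regularizer suffices (Theorem~\ref{th:fixed}).
\item If a user affects all $T$ iterations and the losses are strongly convex, the privacy loss of $x_T$ can be $\Omega(T\eps)$. With random stopping it stays bounded (Theorem~\ref{th:sc}).
\end{compactitem}
We also show that slightly smoothing $g$ gives the rate $O(\log T/T)$ at a fixed time, without extra noise (Proposition~\ref{prop:smooth}).

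\para{Limitations.}
Our upper bounds concern the release of $x$ alone; Theorem~\ref{th:fixed} shows that $\lambda$ cannot be included. As in~\cite{FMTT,CXZ}, the guarantee under random stopping holds for a bounded range of R\'enyi orders, and our range is shorter by a factor of order $\sqrt{\log N}$. The instances in Theorems~\ref{th:lower} and~\ref{th:sc} use a regularizer that depends on the horizon and losses with large gradients. The privacy model allows this, because it bounds only differences of gradients. In contrast, the fused lasso instances have fixed dimension and parameters of size $O(\sqrt{\log T})$.

\para{Paper Organization.}
Section~\ref{sec:related} discusses further related work. Sections~\ref{sec:prelim} and~\ref{sec:coupling} give the algorithm and the coupling tool. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} proves that it is tight. Fixed stopping times are treated in Section~\ref{sec:fixed}, strongly convex losses in Section~\ref{sec:sc}, and smoothing in Section~\ref{sec:improve}.

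\section{More Related Work}\label{sec:related}

\noindent\emph{Privacy Amplification by Iteration.}
Feldman et al.~\cite{FMTT} introduced the phenomenon, together with random stopping as a way of equalizing the guarantees of early and late users. In our setting random stopping is needed even for the first user. Balle et al.~\cite{BBGG} gave a coupling proof. For strongly convex losses, and for convex losses on a bounded domain, the privacy loss of noisy gradient descent stays bounded when data are reused~\cite{CYS,AT,BSA}. Annamalai~\cite{Ann} showed that amplification can fail for non-convex losses. All our counterexamples are convex.

\medskip\noindent\emph{Private ADMM.}
Cyffers et al.~\cite{CBB} analyze a proximal variant as a fixed-point iteration in which the iterated variable itself receives the noise. The closest work is~\cite{CXZ}. We take from it the algorithm, the neighboring relation and the customized norm. Lemma~\ref{lem:energy} refines its non-expansion lemma by keeping track of the slack.

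\medskip\noindent\emph{Sources of Techniques.}
Lemma~\ref{lem:steer} is the standard coupling by change of measure~\cite{ATW}, which is related to shifted interpolation~\cite{BSA}. Applying feedback only in the noisy directions is familiar from asymptotic couplings for degenerate stochastic equations~\cite{Hai,Xu}. There the remaining directions contract, whereas here they need not. Lemma~\ref{lem:three} is a three-point inequality of the kind used in~\cite{BH,CT}. Lemma~\ref{lem:realize} builds a convex function with prescribed behavior along a trajectory, in the spirit of~\cite{THG,AK}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Noisy ADMM.}
Let $A\in\R^{m\times n}$, $B$ and $c$ be arbitrary, and let $\beta,\eta,\sigma>0$. The function $g$ is closed, proper and convex. Each $f_t:\R^n\to\R$ is convex and $\frac1\eta$-smooth. Starting from a public $(x_0,\lambda_0)$, the algorithm computes
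\begin{align*}
y_t&\in\arg\min_y\; g(y)-\ip{\lambda_t}{By}+\tfrac\beta2\|Ax_t+By-c\|^2,\\
\lambda_{t+1}&=\lambda_t-\beta(Ax_t+By_t-c),\\
x_{t+1}&=(\I+\eta\beta A^\top A)^{-1}\big\{x_t-\eta\big[\nabla f_{t+1}(x_t)+A^\top(\beta(By_t-c)-\lambda_{t+1})\big]\big\}+Z_{t+1},
\end{align*}
where the $Z_t\sim\mathcal N(0,\sigma^2\I_n)$ are independent. We assume that the minimum is attained. The vector $By_t$ is then unique. Note that $x_t$ always denotes the masked variable.

\para{Neighboring Scenarios.}
Write $f\sim_\Delta f'$ if $\|\nabla f(x)-\nabla f'(x)\|\le\Delta$ for all $x$. Two scenarios \emph{differ at user $i$} if $f_i\sim_\Delta f_i'$ and all other losses agree. Primes mark the second scenario. The local privacy parameter is
\[
\eps:=\frac{\eta^2\Delta^2}{2\sigma^2}.
\]

\para{Normal Form.}
Multiply $f_t,g,\Delta$ by $\eta$, multiply $A,B,c$ by $\sqrt{\eta\beta}$, and multiply $\lambda$ by $\sqrt{\eta/\beta}$. This gives the same iterates $x_t$ with $\eta=\beta=1$. If $B=-\I$, we also rescale $y$ to keep it so. \emph{All proofs use this normalization.} Put
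\[
M:=\I+A^\top A,\qquad u_t:=-\lambda_t,\qquad v_t:=c-By_t.
\]
The iteration becomes
\begin{equation}\label{eq:admm}
u_{t+1}=u_t+Ax_t-v_t,\qquad
x_{t+1}=x_t-M^{-1}\big(\nabla f_{t+1}(x_t)+A^\top(2u_{t+1}-u_t)\big)+Z_{t+1}.
\end{equation}
The optimality condition $B^\top\lambda_{t+1}\in\partial g(y_t)$ becomes
\begin{equation}\label{eq:sub}
g(y)-g(y_t)\ge\ip{u_{t+1}}{(c-By)-v_t}\qquad\text{for all }y.
\end{equation}

\para{Notation.}
For a positive semidefinite $P$, let $\|w\|_P^2=w^\top Pw$. Define $R:=AM^{-1}A^\top$ and $K:=\I-R=(\I+AA^\top)^{-1}$. Then
\begin{equation}\label{eq:norms}
\|w\|^2=\|w\|_K^2+\|w\|_R^2,\quad \|M^{-1}A^\top w\|_M=\|w\|_R,\quad
\|Ax\|_K\le\|x\|,\quad \|M^{-1}x\|_M\le\|x\|\le\|x\|_M .
\end{equation}
The letter $C$ denotes an absolute constant that may change from line to line. The exponents $\rho:=(3-\sqrt3)/2$ and $\tau:=2-\sqrt3<\frac13$ satisfy
\begin{equation}\label{eq:exp}
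\tau=2\rho-1,\qquad \tau(2-\rho)=1-\rho .
\end{equation}

\section{R\'enyi Divergence and the Coupling Framework}\label{sec:coupling}

For $\alpha>1$, let $\D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\E_Q(dP/dQ)^\alpha$, and let $\D_1=\KL$. We write $\TV$ for total variation distance, and identify random variables with their laws.

\begin{fact}[\cite{EH}]\label{fact:div}
For $\alpha\ge1$, the divergence $\D_\alpha$ does not increase under post-processing, and it is jointly lower semicontinuous in total variation. Moreover, $\D_\alpha(\mathcal N(a,s^2)\|\mathcal N(a',s^2))=\alpha(a-a')^2/(2s^2)$.
\end{fact}

We always run the first scenario with the noises $Z_t$. A \emph{steered run} is a run of the second scenario with noises $Z_{t+1}+b_t$, where the \emph{steering} $b_t$ is a function of $Z_1,\dots,Z_t$.

\begin{lemma}[Privacy from Steering]\label{lem:steer}
Suppose that the primal variable of a steered run always equals $x_T$ at time $T$. Then $\KL(x_T\|x_T')\le\E\sum_{t<T}\|b_t\|^2/(2\sigma^2)$. If $\sum_{t<T}\|b_t\|^2\le\Gamma$ always holds, then $\D_\alpha(x_T\|x'_T)\le\alpha\Gamma/(2\sigma^2)$ for all $\alpha\geq1$.
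\end{lemma}

\begin{proof}
The second scenario maps the shifted noises to $x_T$ and the unshifted noises to $x_T'$. So it suffices to compare the laws of the two noise sequences. The shift is a triangular bijection, and the log-likelihood ratio at the shifted sample is $\sum_{t<T}(2\ip{b_t}{Z_{t+1}}+\|b_t\|^2)/(2\sigma^2)$. Its mean gives the first bound. The second follows because $\exp\sum_{t<T}\big(a\ip{b_t}{Z_{t+1}}/\sigma^2-a^2\|b_t\|^2/(2\sigma^2)\big)$ has mean $1$ for $a=\alpha-1$.
\end{proof}

If the scenarios differ at user $i$, one steering step of length at most $\Delta$ cancels the difference at once. This gives the local guarantee $\D_\alpha(x_T\|x'_T)\le\alpha\eps$ for all $T$ and $\alpha$.

\para{Where the Exponent Comes From.}
We sketch the calculation that Section~\ref{sec:upper} makes precise. Let $r(N)$ be the steering cost for $\Delta=1$, averaged over $N$ stopping times. Feedback of strength $\theta$ on the primal difference costs $\theta$, and leaves a squared primal difference of $1/(\theta N)$ at a typical time. Removing this gradually over $S$ iterations costs $1/(\theta NS)$. The removal disturbs the dual variable, but by convexity the disturbance has squared size only $S^2/N$. Hiding it is the original problem with horizon $S$. Optimizing $\theta$ gives
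\begin{equation}\label{eq:rec}
r(N)\approx\min_S\Big\{\frac1{\sqrt{NS}}+\frac{S^2}{N}\,r(S)\Big\}.
\end{equation}
Substituting $r(N)=N^{-\rho}$ and $S=N^\tau$ gives~\eqref{eq:exp}.

\section{Achieving Privacy Amplification for Arbitrary Constraints}\label{sec:upper}

\begin{theorem}[Total Leakage over All Stopping Times]\label{th:upper}
For every instance of noisy ADMM, any two scenarios that differ at one user, and every $N\geq1$,
\[
\sum_{t=1}^N\KL(x_t\|x_t')\le C\eps N^{1-\rho}.
\]
\end{theorem}

\begin{corollary}[Privacy for All Users]\label{cor:all}
Let $N\ge2$, and let $T$ be uniform on $\{1,\dots,N\}$ and independent of the noises. If two scenarios differ at one user, then
\[
\D_\alpha\big((T,x_T)\,\|\,(T,x'_T)\big)\le C\alpha\eps N^{-\rho}
\]
for $\alpha=1$ and for $2\le\alpha\le(8\eps\ln N)^{-1/2}$.
\end{corollary}

\begin{proof}
The case $\alpha=1$ is Theorem~\ref{th:upper} divided by $N$. Let $\alpha\ge2$, let $P,Q$ be the two laws, and let $L=dP/dQ$. With $F(L)=L^\alpha-1-\alpha(L-1)$, we have $(\alpha-1)\D_\alpha(P\|Q)\le\E_QF(L)$.

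For $L\le e^{1/\alpha}$, comparing second derivatives gives $F(L)\le e\alpha(\alpha-1)(L\ln L-L+1)$. For $L>e^{1/\alpha}$, we have $F(L)\le L^\alpha\le L^ae^{1-a/\alpha}$, where $a:=1/(2\alpha\eps)\ge\alpha$. The local guarantee gives $\E_QL^a\le e^{a^2\eps}$. Hence
\[
\E_QF(L)\le e\alpha(\alpha-1)\KL(P\|Q)+e\cdot e^{-1/(4\alpha^2\eps)}.
\]
Since $e^{-1/(8\alpha^2\eps)}\le\min\{8\alpha^2\eps,1/N\}$, the last term is at most $8e\alpha^2\eps/N$. Divide by $\alpha-1$.
\end{proof}

\subsection{Measuring Dissipation in the Customized Norm}

The squared customized norm of~\cite{CXZ} is
\begin{equation}\label{eq:En}
\En(e,\omega):=\|e\|^2+\|Ae+\omega\|^2=\|e+M^{-1}A^\top\omega\|_M^2+\|\omega\|_K^2,
\end{equation}
where the second expression follows by completing the square in $e$.

\begin{lemma}[Dissipation in One Iteration]\label{lem:energy}
Let $e,\gamma\in\R^n$, $\omega,\omega^+\in\R^m$ and $\theta\in[0,1]$. Put
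\[
\zeta=Ae+\omega-\omega^+,\quad p=M^{-1}(e-\gamma+A^\top\zeta),\quad
e^+=e-M^{-1}\big(\gamma+A^\top(2\omega^+-\omega)\big)-\theta p .
\]
Then $e^+=(1-\theta)p-M^{-1}A^\top\omega^+$, and
\[
\En(e^+,\omega^+)+\|\omega^+-\omega-A\gamma\|_K^2+\|\omega^+\|_R^2+\theta\|p\|_M^2
\le\En(e,\omega)-\big(2\ip\gamma e-\|\gamma\|^2\big)-2\ip{\omega^+}\zeta .
\]
\end{lemma}

\begin{proof}
We have $p=e-M^{-1}(\gamma+A^\top(\omega^+-\omega))$, which gives the formula for $e^+$. By~\eqref{eq:En}, $\En(e^+,\omega^+)=(1-\theta)^2\|p\|_M^2+\|\omega^+\|_K^2$. Applying~\eqref{eq:En} to the pair $(e-\gamma,\ \omega-\omega^++A\gamma)$ gives
\[
\|e-\gamma\|^2+\|\zeta\|^2=\|p\|_M^2+\|\omega^+-\omega-A\gamma\|_K^2 .
\]
Since $(1-\theta)^2+\theta\le1$, the left side of the claim is at most $\|e-\gamma\|^2+\|\zeta\|^2+\|\omega^+\|^2$. This equals the right side, because $\zeta+\omega^+=Ae+\omega$.
\end{proof}

\para{Proof Setup.}
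Renumber the iterations so that the differing user produces $x_0$, and use no steering up to that point. From then on, both scenarios use the same losses. For a steered run $(\tilde x,\tilde y,\tilde u,\tilde v)$, define its differences from the run of the first scenario:
\begin{gather*}
\xi_t=\tilde x_t-x_t,\qquad \nu_t=\tilde u_t-u_t,\qquad \chi_t=\tilde v_t-v_t,\qquad
\gamma_t=\nabla f_{t+1}(\tilde x_t)-\nabla f_{t+1}(x_t),\\
G_t=g(y_t)-g(\tilde y_t)+\ip{\tilde u_{t+1}}{\chi_t}.
\end{gather*}
Then $\|\xi_0\|_M\le\Delta$ and $\nu_0=0$. By~\eqref{eq:admm},
\begin{equation}\label{eq:diff}
\chi_t=A\xi_t+\nu_t-\nu_{t+1},\qquad
\xi_{t+1}=\xi_t-M^{-1}\big(\gamma_t+A^\top(2\nu_{t+1}-\nu_t)\big)+b_t .
\end{equation}
The noise $Z_{t+1}$ does not occur here. Thus we may prescribe $\xi_{t+1}$ as any function of the noises up to time $t$, and this defines a valid steering.

By~\eqref{eq:sub} we have $G_t\ge0$. Convexity and $1$-smoothness give $\ip{\gamma_t}{\xi_t}\ge\|\gamma_t\|^2$. Define the \emph{defect} of the run by
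\[
d_t:=\ip{\gamma_t}{\xi_t}+G_t+\|\nu_{t+1}-\nu_t\|_K^2+\|\nu_t\|_R^2+\|\nu_{t+1}\|_R^2 .
\]
By~\eqref{eq:norms}, $\|\nu_{t+1}-\nu_t\|^2\le2d_t$. The last three terms of the defect vanish on a constant dual difference in $\ker A^\top$.

The next lemma compares three runs. This is where we use that $\nabla f_t$ and $\partial g$ come from convex functions, and not only that they are monotone.

\begin{lemma}[Three-Point Inequalities]\label{lem:three}
Take two steered runs, and mark the quantities of one of them with a bar. For all $t\ge0$ and $\varphi\in[0,1]$,
\begin{align*}
2\ip{\gamma_t}{\xi_t-\varphi\bar\xi_t}-\|\gamma_t\|^2&\ge(1-\varphi)\ip{\gamma_t}{\xi_t}-2\ip{\bar\gamma_t}{\bar\xi_t},\\
\ip{\nu_{t+1}-\bar\nu_{t+1}}{\chi_t-\varphi\bar\chi_t}&\ge(1-\varphi)G_t-\bar G_t .
\end{align*}
The same holds if the barred run is the run of the first scenario, whose differences are all zero.
\end{lemma}

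\begin{proof}
Both inequalities are affine in $\varphi$, so it suffices to check $\varphi\in\{0,1\}$. We drop the time indices.

The first inequality at $\varphi=0$ follows from $\ip\gamma\xi\ge\|\gamma\|^2$. For $\varphi=1$, let $D_f(a,b)=f(a)-f(b)-\ip{\nabla f(b)}{a-b}$. For convex $1$-smooth $f$, this is at least $\frac12\|\nabla f(a)-\nabla f(b)\|^2$. Also $D_f(\bar x,x)+D_f(x,\bar x)=\ip{\bar\gamma}{\bar\xi}$. Therefore
\[
\ip{\gamma}{\tilde x-\bar x}=D_f(\tilde x,x)+D_f(\bar x,\tilde x)-D_f(\bar x,x)\ge\tfrac12\|\gamma\|^2-\ip{\bar\gamma}{\bar\xi}.
\]

Adding~\eqref{eq:sub} for the two steered runs gives $\ip{\tilde u-\bar u}{\tilde v-\bar v}\ge0$, which implies the second inequality at $\varphi=1$. For $\varphi=0$, use $g(\bar y)-g(\tilde y)\le\ip{\bar u}{\bar\chi-\chi}$ from~\eqref{eq:sub}:
\[
G-\bar G=g(\bar y)-g(\tilde y)+\ip{\tilde u}{\chi}-\ip{\bar u}{\bar\chi}\le\ip{\tilde u-\bar u}{\chi}.\qedhere
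\]
\end{proof}

\subsection{Refining a Coupling on a Shorter Window}

\begin{lemma}[Refinement]\label{lem:refine}
Take a steered run, marked with bars, integers $s\ge0$ and $S\ge1$, and $\theta\in[1/S,1]$. Put
\[
D=\sum_{t=s}^{s+3S-1}\bar d_t,\qquad X=\sum_{t=s}^{s+3S-1}\|\bar\xi_t\|_M^2 .
\]
Let $\varphi_t$ equal $1$ for $t\le s$, equal $0$ for $t\ge s+S$, and be linear in between. There is a steered run with steering $b_t=\varphi_{t+1}\bar b_t+\hat b_t$, where $\hat b_t=0$ outside $[s,s+3S)$, such that for every outcome of the noises
\[
\sum_{t=s+S}^{s+3S-1}\big(d_t+\theta\|\xi_t\|_M^2\big)\le CSD,\qquad
\sum_t\|\hat b_t\|_M^2\le C\Big(\theta SD+\frac X{S^2}\Big).
\]
\end{lemma}

\begin{proof}
The new run agrees with the barred run up to time $s$. Afterwards we track
\[
e_t:=\xi_t-\varphi_t\bar\xi_t,\qquad\omega_t:=\nu_t-\bar\nu_t ,
\]
which vanish at $t=s$. Thus the primal target moves from the barred run to the first scenario, while the dual target remains the barred run. For $s\le t<s+3S$, let $\zeta_t$, $p_t$ and $e^+$ be given by Lemma~\ref{lem:energy} for $(e,\gamma,\omega,\omega^+)=(e_t,\gamma_t,\omega_t,\omega_{t+1})$. Steer so that $e_{t+1}=e^+$.

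\para{Bounding the Dissipation.}
By~\eqref{eq:diff}, $\zeta_t=\chi_t-\varphi_t\bar\chi_t+(1-\varphi_t)(\bar\nu_{t+1}-\bar\nu_t)$. Write $\En_t=\En(e_t,\omega_t)$ and
\[
q_t:=(1-\varphi_t)\big(\ip{\gamma_t}{\xi_t}+2G_t\big)+\|\omega_{t+1}-\omega_t-A\gamma_t\|_K^2+\|\omega_{t+1}\|_R^2+\theta\|p_t\|_M^2\ \ge 0.
\]
Lemmas~\ref{lem:energy} and~\ref{lem:three} give
\begin{equation}\label{eq:step}
\En_{t+1}+q_t\le\En_t+2\bar d_t+2\|\omega_{t+1}\|\sqrt{2\bar d_t}.
\end{equation}
Let $H$ be the maximum of $\En_{t+1}+q_s+\dots+q_t$ over $s\le t<s+3S$. By~\eqref{eq:norms} and~\eqref{eq:En}, $\|\omega_{t+1}\|^2\le\En_{t+1}+q_t\le H$. Summing~\eqref{eq:step} and using Cauchy--Schwarz,
\[
H\le2D+2\sqrt{6SDH}\le2D+H/2+12SD .
\]
Hence $\sum_tq_t\le H\le28SD$.

\para{Bounding the New Defect.}
Let $s+S\le t<s+3S$, so that $\varphi_t=0$. Then $\|A\gamma_t\|_K^2\le\|\gamma_t\|^2\le q_t$, and so $\|\omega_{t+1}-\omega_t\|_K^2\le4q_t$. Using $\nu=\omega+\bar\nu$ and $\xi_t=(1-\theta)p_{t-1}-M^{-1}A^\top\omega_t$, we get
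\begin{equation}\label{eq:defect}
d_t+\theta\|\xi_t\|_M^2\le C(q_t+q_{t-1}+\bar d_t).
\end{equation}
Summing proves the first claim.

\para{Bounding the Steering.}
Comparing the definition of $e^+$ with~\eqref{eq:diff} gives
\[
b_t=\varphi_{t+1}\bar\xi_{t+1}-\varphi_t\bar\xi_t+M^{-1}A^\top(2\bar\nu_{t+1}-\bar\nu_t)-\theta p_t .
\]
Substituting~\eqref{eq:diff} for $\bar\xi_{t+1}$, we find
\[
\hat b_t=(\varphi_{t+1}-\varphi_t)\bar\xi_t-\varphi_{t+1}M^{-1}\bar\gamma_t+(1-\varphi_{t+1})M^{-1}A^\top(2\bar\nu_{t+1}-\bar\nu_t)-\theta p_t .
\]
By~\eqref{eq:norms}, $\|\hat b_t\|_M^2\le C(\|\bar\xi_t\|_M^2/S^2+\bar d_t+\theta q_t)$. Summing and using $\theta S\ge1$ proves the second claim.
\end{proof}

\begin{lemma}[Initial Coupling]\label{lem:first}
For $\theta\in(0,1]$, there is a steered run that always satisfies
\[
\sum_{t\ge0}\big(d_t+\theta\|\xi_t\|_M^2\big)\le C\Delta^2,\qquad\sum_{t\ge0}\|b_t\|_M^2\le\theta\Delta^2 .
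\]
\end{lemma}

\begin{proof}
Use the preceding construction for all $t\geq0$, with $\varphi\equiv0$ and all barred differences zero. Thus $(e_t,\omega_t)=(\xi_t,\nu_t)$ and $b_t=-\theta p_t$. Now~\eqref{eq:step} gives $\sum_tq_t\le\En_0=\|\xi_0\|_M^2\le\Delta^2$. The second bound follows. The first follows from~\eqref{eq:defect}, with $q_{-1}:=\Delta^2$.
\end{proof}

\subsection{Combining All Time Scales}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
In the renumbered time, the divergence is zero before time $0$ and at most $\eps$ at time $0$. Append zero losses if necessary. By summing over dyadic blocks, it suffices to prove the following: if $N$ is a power of two and $T$ is uniform on the integers in $[N,2N)$, then the average of $\KL(x_T\|x'_T)$ is at most $C\eps N^{-\rho}$. We construct a steering for each value of $T$. Below, $\E_T$ averages over $T$ with the noises held fixed.

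\para{Nested Windows.}
Let $c_0\le\frac12$ be a small absolute constant, and let $S_1=N$. As long as $c_0S_j^\tau\ge1$, let $S_{j+1}$ be the largest power of two that is at most $c_0S_j^\tau$. The sequence ends at some $S_J$ with $S_J^\tau<1/c_0$. Put $\theta_j=S_j^{-\rho}$.

Let $I_j=[t_j,t_j+S_j)$ be the dyadic interval of length $S_j$ that contains $T$, and let
\[
W_j=[t_j-S_j,\,t_j+S_j),\qquad V_j=[t_j-2S_j,\,t_j+S_j).
\]
Then $W_1=[0,2N)$. Also $V_{j+1}\subseteq W_j$, because $2S_{j+1}\le S_j$.

Run $1$ is given by Lemma~\ref{lem:first} with parameter $\theta_1$. Run $j+1$ is the refinement of run $j$ on $V_{j+1}$, with parameters $S_{j+1}$ and $\theta_{j+1}$. Observe that run $j$ depends on $T$ only through $I_j$. Marking runs by superscripts, define
\[
r_j:=\theta_j\,\E_T\sum_{t\in W_j}\big(d^{(j)}_t+\theta_j\|\xi^{(j)}_t\|_M^2\big).
\]
By Lemma~\ref{lem:first}, $r_1\le C\Delta^2N^{-\rho}$.

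\para{From One Scale to the Next.}
Conditioned on $I_j$, a given time lies in $V_{j+1}$ with probability at most $3S_{j+1}/S_j$. So the quantities $D$ and $X$ in the refinement of run $j$ satisfy
\[
\E_TD\le\frac{3S_{j+1}}{S_j}\cdot\frac{r_j}{\theta_j},\qquad
\E_TX\le\frac{3S_{j+1}}{S_j}\cdot\frac{r_j}{\theta_j^2}.
\]
Lemma~\ref{lem:refine} and~\eqref{eq:exp} now give
\begin{align*}
r_{j+1}&\le C\,\frac{S_{j+1}^{2-\rho}}{S_j^{1-\rho}}\,r_j\le Cc_0^{2-\rho}\,r_j,\\
\E_T\sum_t\|\hat b^{(j+1)}_t\|_M^2&\le C\Big(\frac{S_{j+1}^{2-\rho}}{S_j^{1-\rho}}+\frac{S_j^{\tau}}{S_{j+1}}\Big)r_j\le\frac{C}{c_0}\,r_j .
\end{align*}
Here $C$ does not depend on $c_0$. Fix $c_0$ so that $r_{j+1}\le r_j/4$.

\para{Closing the Gap.}
Conditioned on $I_J$, the time $T$ is uniform on $I_J$. Hence
\[
\E_T\|\xi^{(J)}_T\|_M^2\le\frac{r_J}{\theta_J^2S_J}=S_J^\tau r_J\le\frac{r_J}{c_0}.
\]
Let $b$ be the steering of run $J$, with $\xi^{(J)}_T$ subtracted from $b_{T-1}$. This is a valid steering, and it gives $\tilde x_T=x_T$. Since $0\le\varphi_t\le1$ in every refinement, the triangle inequality yields
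\[
\Big(\E_T\sum_{t<T}\|b_t\|_M^2\Big)^{1/2}\le\sqrt{\theta_1}\,\Delta+C\sum_{j=1}^J\sqrt{r_j}\le C\Delta N^{-\rho/2}.
\]
This holds for every outcome of the noises. Square it, take the expectation over the noises, and apply Lemma~\ref{lem:steer} to each value of $T$.
\end{proof}

\begin{remark}[Noise on the Gradient]
The steering was bounded in $\|\cdot\|_M$. If the noise is added to the gradient, it enters~\eqref{eq:admm} as $M^{-1}Z_{t+1}$, and the required shift is $Mb_t$. So Theorem~\ref{th:upper} holds for that variant with the extra factor $1+\eta\beta\|A\|^2$.
\end{remark}

\section{Achieving a Matching Lower Bound}\label{sec:lower}

All our counterexamples have $B=-\I$, $c=0$ and $(x_0,\lambda_0)=(0,0)$.

\begin{theorem}[The Exponent is Optimal]\label{th:lower}
Fix $\beta,\eta,\sigma,\Delta>0$, $\alpha\ge1$ and $N\ge5$. Let $T$ be uniform on $\{1,\dots,N\}$. There are a dimension $n$, a convex Lipschitz function $g$, and two scenarios with linear losses that differ at user $1$, such that noisy ADMM with $A=(2\eta\beta)^{-1/2}\binom{\I_n}{\I_n}$ satisfies
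\[
\D_\alpha(x_T\|x'_T)\ge\alpha\eps N^{-\rho}/C .
\]
Here $T$ is not revealed.
\end{theorem}

\subsection{Simulating Linear Systems with One Regularizer}

Fix $\mu\in[0,1)$ and symmetric matrices $Q_t$ with $0\preceq Q_t\preceq\I_m$. The \emph{linear model} starts at zero and follows
\begin{equation}\label{eq:lin}
u_{t+1}=Q_t(u_t+Ax_t),\qquad
x_{t+1}=x_t-M^{-1}\big(\mu x_t+A^\top(2u_{t+1}-u_t)\big)+\delta_{t+1}+Z_{t+1}.
\end{equation}
The deterministic vectors $\delta_t$ are zero in the first scenario. Although $Q_t$ changes with time, one fixed regularizer can reproduce this model, because the trajectory itself serves as a clock.

\begin{lemma}[Simulation]\label{lem:realize}
Let $A\ne0$, and fix $\mu$, $Q_0,\dots,Q_{N-1}$ and $r>0$. There are a convex Lipschitz $g$, a loss $f(x)=\frac\mu2\|x\|^2-\ip ax$, and points $x^\circ_0,\dots,x^\circ_N$ at pairwise distance at least $r$, with the following property. Run ADMM with losses $f_t(x)=f(x)-\ip{M\delta_t}x$, and run~\eqref{eq:lin} with the same noises. If the linear model has $\|u_t+Ax_t\|\le r$ for all $t<N$, then for all $t\le N$ the primal iterate of ADMM equals $x^\circ_t$ plus that of the linear model.
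\end{lemma}

\begin{proof}
Let $a$ be an eigenvector of $A^\top A$ with positive eigenvalue. Mark with a circle the noiseless run with loss $f$ and regularizer $\frac12\|y\|^2$. It satisfies
\[
y_t^\circ=u^\circ_{t+1}=\tfrac12(u_t^\circ+Ax_t^\circ),\qquad x^\circ_{t+1}=M^{-1}\big((1-\mu)x_t^\circ+a\big).
\]
By induction, the $x_t^\circ$ are strictly increasing multiples of $a$, and the $y_t^\circ$ are strictly increasing multiples of $Aa$. Scale $a$ so that in each sequence the points are at least $4r$ apart. Define
\begin{gather*}
h_t(y)=\max_{\|w\|\le r}\ip{Q_tw}{y-\tfrac12(\I-Q_t)w},\\
g_t(y)=\tfrac12\|y\|^2-\tfrac12\|y-y_t^\circ\|^2+h_t(y-y^\circ_t),\qquad g=\max_{t<N}g_t .
\end{gather*}
These functions are convex and Lipschitz, and $0\le h_t(y)\le r\|y\|$. If $\|y-y_t^\circ\|\le r$, then $g_t(y)\ge\frac12\|y\|^2-\frac12r^2$, while $g_s(y)\le\frac12\|y\|^2-\frac32r^2$ for $s\ne t$. So $g(y)=g_t(y)$ there.

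Let $\|w\|\le r$. At $y=(\I-Q_t)w$, the maximum defining $h_t$ is attained at $w$, since the objective is concave and stationary at $w$. Hence $y^\circ_t+Q_tw\in\partial g\big(y^\circ_t+(\I-Q_t)w\big)$. The $y$-update is determined by $y_t+u_{t+1}=u_t+Ax_t$ and $u_{t+1}\in\partial g(y_t)$. So whenever ADMM has $u_t+Ax_t=u^\circ_t+Ax^\circ_t+w$, it produces $u_{t+1}=u^\circ_{t+1}+Q_tw$. The claim follows from~\eqref{eq:admm} by induction.
\end{proof}

The linear model does not depend on $r$, so the event in the lemma has probability tending to $1$ as $r\to\infty$. By Fact~\ref{fact:div}, a lower bound on a divergence in the linear model carries over to ADMM, up to a factor of $2$, once $r$ is large.

\subsection{Displaying a Stored Value}

Take $\mu=0$ and $A=\binom{\I_n}{0}\in\R^{2n\times n}$, so that $M=2\I$. Write $u=(a,k)\in\R^n\times\R^n$. A \emph{round} consists of two iterations of~\eqref{eq:lin}. It starts with $a=0$, and uses a matrix $Q$ followed by $\mathrm{diag}(0,\I_n)$. It ends with $a=0$ again. When $\delta_t=0$, its effect is
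\begin{equation}\label{eq:round}
(x,k)\mapsto(x-\tfrac12\hat a+Z+Z',\ \hat k),\qquad\text{where }(\hat a,\hat k)=Q(x,k).
\end{equation}
Call the entries of $X:=\sqrt2\,x$ \emph{registers}, and the entries of $k$ \emph{cells}. By linearity, we may choose units with $4\sigma^2=1$. Each register then receives noise of variance $1$ per round. The following operations are available, and block-diagonal matrices $Q$ perform them in parallel.
\begin{compactitem}
\item \emph{Idle.} With $Q=1$, a cell is unchanged, and a register is halved before the noise is added. This preserves the bound $\frac43$ on the variance of a register. Anything not in use idles.
\item \emph{Drift.} With $Q=0$, a register only receives the noise.
\item \emph{Turn by $\vartheta$.} For a register $X$ and a cell $z$, the number $X+\mathrm iz$ is multiplied by $e^{-4\vartheta^2+\mathrm i\vartheta}$, and noise is added to $X$. Write the multiplier as $1-q+\mathrm ib$. By~\eqref{eq:round}, this is achieved by $Q=\left(\begin{smallmatrix}2q&\sqrt2b\\\sqrt2b&1-q\end{smallmatrix}\right)$. We have $q=\frac92\vartheta^2+O(\vartheta^4)$, $\det Q=7\vartheta^2+O(\vartheta^4)$ and $\det(\I-Q)=\frac52\vartheta^2+O(\vartheta^4)$. So $0\preceq Q\preceq\I$ for $0<\vartheta\le\vartheta_0$, where $\vartheta_0<1$ is an absolute constant.
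\item \emph{Rotate cells.} Between rounds, any orthogonal map can be applied to the cells. Indeed, conjugating all later matrices $Q_t$ by that map has the same effect on the registers.
\end{compactitem}

\begin{definition}[Display]
Consider a schedule of these operations on finitely many registers and cells. Initially one cell holds an input $s$, the other cells are zero, and the registers are independent and centered with variance at most $\frac43$. The schedule is an \emph{$N$-round display with variance $V$} if, after each of the rounds $1,\dots,N$, some fixed linear combination of the registers equals $s$ plus an error of variance at most $V$. The error must be a linear function of the initial registers and the noises alone.
\end{definition}

Turning one register with the input cell by $\vartheta_0$, and then letting the register drift, gives an $N$-round display with variance $C_0N$, for an absolute constant $C_0$. The next lemma is the counterpart of~\eqref{eq:rec}.

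\begin{lemma}[Recursive Noise Cancellation]\label{lem:display}
There are absolute constants $L_0\ge4$ and $C_1$ with the following property. If $L_0\le L\le N^{1/3}$ and there is an $L$-round display with variance $V$, then there is an $N$-round display with variance $C_1\big(\sqrt{NL}+NV/L^2\big)$.
\end{lemma}

\begin{proof}
Define $h,\psi,\ell$ and an acute angle $\phi$ by
\[
h=(L/N)^{1/4},\qquad\psi=\frac{L}{8h\sqrt N},\qquad\sin\phi=h\tan(\psi/2),\qquad\ell=e^{-4\psi^2/L}.
\]
Then $h\le\frac12$ and $\psi\le\frac18$. Also $\psi/L\le\vartheta_0$ if $L_0$ is large.

\para{The Schedule.}
Divide the rounds into phases of length $L$, indexed by $0\le j<N/L$. Rotate the input with an empty cell to get two copies of $s/\sqrt2$. One copy is passed to an $L$-round display, which covers phase $0$ with variance $2V$. The other copy is $k_0$. We use one main register, whose value at the start of phase $j$ is $X_j$. Let $O=\left(\begin{smallmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{smallmatrix}\right)$. Phase $j$ proceeds as follows.
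\begin{compactitem}
\item[1.] Apply $O$ to $k_j$ and a fresh cell. This gives $(k_j\cos\phi,\,-k_j\sin\phi)$.
\item[2.] Turn the main register with the second cell $L$ times by $\psi/L$. Let $z_j$ be the final value of that cell.
\item[3.] Apply $O$ again. This gives $k_{j+1}=k_j\cos^2\phi+z_j\sin\phi$ and $o_j=(z_j-k_j\sin\phi)\cos\phi$.
\item[4.] Pass $o_j$ to a fresh $L$-round display, which runs during phase $j+1$.
\end{compactitem}
Step 2 gives
\begin{equation}\label{eq:phase}
X_{j+1}+\mathrm iz_j=\ell e^{\mathrm i\psi}(X_j-\mathrm ik_j\sin\phi)+n_j+\mathrm in_j' .
\end{equation}
The centered pairs $(n_j,n'_j)$ are independent across phases, with $\mathrm{Var}\,n_j\le L$ and $\mathrm{Var}\,n'_j\le\psi^2L$.

\para{The Input Survives in $k_j$.}
By~\eqref{eq:phase}, $(X_{j+1},k_{j+1})=\Phi(X_j,k_j)+(n_j,\,n_j'\sin\phi)$, where
\[
\Phi=\begin{pmatrix}\ell\cos\psi&\ell\sin\phi\sin\psi\\ \ell\sin\phi\sin\psi&\cos^2\phi-\ell\sin^2\phi\cos\psi\end{pmatrix}
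\]
is symmetric with non-negative entries. Let $w=(h,1)$. The choice of $\phi$ gives
\[
w-\Phi w=(1-\ell)(h,\ \sin^2\phi).
\]
Hence $\Phi^jw\le w$ entrywise. It follows that $(\Phi^j)_{21}=(\Phi^j)_{12}\le h$ and $(\Phi^j)_{22}\le1$. The second entry of $w-\Phi^jw=\sum_{i<j}\Phi^i(w-\Phi w)$ then shows that, for $j\le N/L$,
\[
1-h^2-(\Phi^j)_{22}\le2j(1-\ell)h^2\le\frac{8N\psi^2h^2}{L^2}=\frac18 .
\]
So $(\Phi^j)_{22}\ge\frac12$. By the same bounds on the entries, $k_j$ equals $(\Phi^j)_{22}\,s/\sqrt2$ plus an error of variance at most $Ch^2N$.

\para{Reading $k_j$ from the Registers.}
Eliminating $X_j$ from~\eqref{eq:phase} gives
\[
X_{j+1}\tan\psi-\frac{o_j}{\cos\phi}=\Big(1+\frac{\ell}{\cos\psi}\Big)k_j\sin\phi+n_j\tan\psi-n'_j .
\]
Consider the moment after $i$ rounds of phase $j+1$, and put $\psi_i=i\psi/L$. The main register holds
\[
Y=\ell^{i/L}\big(X_{j+1}\cos\psi_i+k_{j+1}\sin\phi\sin\psi_i\big)+(\text{an error of variance at most }L).
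\]
The display from step 4 provides an estimate $\hat o_j$ of $o_j$, with error variance at most $V$. Therefore
\[
\frac{Y\tan\psi}{\ell^{i/L}\cos\psi_i}-\frac{\hat o_j}{\cos\phi}
=\sin\phi\Big[\Big(1+\frac\ell{\cos\psi}\Big)k_j+k_{j+1}\tan\psi\tan\psi_i\Big]+\text{error},
\]
where the error has variance at most $C(\psi^2L+V)$. In the bracket, the coefficient of $s$ is at least $1/(2\sqrt2)$, and the remainder has variance at most $Ch^2N$. Also $\sin\phi\ge h\psi/2$. Dividing by the coefficient of $s$ leaves an error of variance at most
\[
C\Big(h^2N+\frac{\psi^2L+V}{h^2\psi^2}\Big)=C\Big(2\sqrt{NL}+\frac{64NV}{L^2}\Big).
\]
Since $N\ge L^2$, this bound also covers phase $0$.
\end{proof}

\subsection{Combining the Displays}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We first show that for every $N$ there is an $N$-round display with variance $\Gamma N^\rho$, where $\Gamma$ is absolute. Choose $\Lambda\ge L_0$ with $C_1\Lambda^{\rho-2}\le\frac12$, and let $L=\lceil\Lambda N^\tau\rceil$. Since $\tau<\frac13$, there is $N_0$ such that $L\le N^{1/3}$ for all $N\ge N_0$. Put $\Gamma=\max\{C_0N_0,\,2C_1\sqrt{2\Lambda}\}$. For $N<N_0$, use the display with variance $C_0N$. For $N\ge N_0$, induction, Lemma~\ref{lem:display} and~\eqref{eq:exp} give the variance
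\[
C_1\big(\sqrt{NL}+\Gamma NL^{\rho-2}\big)\le C_1\big(\sqrt{2\Lambda}+\Gamma\Lambda^{\rho-2}\big)N^\rho\le\Gamma N^\rho .
\]

Add one more register. Let $\delta_1$ be $\Delta/2$ times its coordinate vector, and let $\delta_t=0$ for $t>1$. Then $\|M\delta_1\|=\Delta$ and $u_1=0$. In the round from time $1$ to time $3$, turn this register with the input cell by $\vartheta_0$. The cell now has variance at most $C\sigma^2$, and its means in the two scenarios differ by at least $\Delta/C$. Then run the display.

At every odd time $t$ with $5\le t\le N$, some linear function of $x_t$ is Gaussian with variance at most $C\sigma^2N^\rho$, and its two means differ by at least $\Delta/C$. So $\D_\alpha(x_t\|x'_t)\ge\alpha\eps N^{-\rho}/C$ in the linear model, for at least a sixth of the times $t\le N$. By Jensen's inequality, the same bound holds for the pair $(T,x_T)$ with a larger $C$.

In normal form, the matrix in the theorem is $\binom{\I_n}0$ up to an orthogonal change of basis in $\R^{2n}$. We apply that change to the $Q_t$ and use Lemma~\ref{lem:realize}. Given the output $x$ of ADMM, find the nearest point $x^\circ_t$ and return $(t,x-x_t^\circ)$. As $r\to\infty$, the result converges in total variation to the pair $(T,x_T)$ of the linear model, in both scenarios. Fact~\ref{fact:div} completes the proof.
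\end{proof}

\section{No Amplification at a Fixed Stopping Time}\label{sec:fixed}

Theorem~\ref{th:upper} says that few stopping times can be bad. We now show that any prescribed time can be one of them.

\begin{theorem}[Dependent Rows Prevent Amplification]\label{th:fixed}
Fix $\beta,\eta,\sigma,\Delta>0$ and a nonzero $A$ with linearly dependent rows. There is $c_1>0$ such that the following holds for all large $T$. For some convex $g$ and two scenarios with linear losses that differ at user $1$,
\[
\TV(x_T,x'_T)\ge c_1,\qquad\text{and}\qquad\TV(\lambda_t,\lambda'_t)\ge c_1\ \text{ for all }2\le t<T .
\]
Suppose further that $A$ is the incidence matrix of a simple graph with a cycle, or the incidence matrix of a simple graph with an edge, stacked on $\I_n$. Then one can take $g=\kappa\|\cdot\|_1$ for any $\kappa\ge c_2\sqrt{\ln T}$, with losses whose gradients have norm at most $c_2\kappa$. Neither $c_1$ nor $c_2$ depends on $T$.
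\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\ker A^\top$. Suppose that $P$ is an orthogonal projection and $\delta$ is a vector with $\|M\delta\|=\Delta$ and $\Pi PA\delta\ne0$. In~\eqref{eq:lin}, take $\mu=0$, $\delta_1=\delta$, and $\delta_t=0$ for $t>1$. Take $Q_1=Q_{T-1}=P$, and $Q_t=\I$ otherwise.

\para{Storing the Data.}
While $Q_t=\I$, the component $\Pi u_t$ does not change. So $\Pi u_t=\Pi PAx_1$ for $2\le t<T$, and its means in the two scenarios differ by $\Pi PA\delta\neq0$. During this period, the components of $(x_t,u_t)$ along a pair of singular vectors of $A$ with singular value $s>0$ evolve by the matrix
\[
\begin{pmatrix}\frac{1-s^2}{1+s^2}&\frac{-s}{1+s^2}\\ s&1\end{pmatrix}
\]
plus noise. Its eigenvalues $(1\pm\mathrm is)/(1+s^2)$ have modulus less than $1$. Hence the means of $Ax_t$ and $(\I-\Pi)u_t$ decay geometrically. Moreover, the means and covariances of $Ax_t$ and $u_t$ are bounded uniformly in $T$ and $t\le T$.

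\para{Returning the Data.}
As $T\to\infty$, the difference between the two means of $Ax_T$ tends to
\[
-2AM^{-1}\,(A^\top P\Pi PA\delta).
\]
The vector in parentheses is nonzero, because its inner product with $\delta$ is $\|\Pi PA\delta\|^2$. It lies in the range of $A^\top$, where $AM^{-1}$ is injective. So the limit is nonzero. All variables are Gaussian with bounded covariance, and both claimed bounds follow in the linear model.

For general $A$, choose $\delta$ with $A\delta\ne0$ and a nonzero $k\in\ker A^\top$. Let $P$ project onto the line through $A\delta+k$, and apply Lemma~\ref{lem:realize}. Its proof shows that the dual iterates are also those of the linear model plus fixed offsets.

\para{The Fused Lasso.}
In both graph cases, some edge $e=\{i,j\}$ has a row that depends on the other rows. Hence $\Pi\mathbf 1_e\ne0$, where $\mathbf 1_e$ is the coordinate vector. A suitable multiple $w$ of $\mathbf 1_i-\mathbf 1_j$ has $(Aw)_e=1$, and all other entries of $Aw$ lie in $[-\frac12,\frac12]$. Take $\delta$ parallel to $w$ and $P=\I-\mathbf 1_e\mathbf 1_e^\top$. Then $\Pi PA\delta=-(A\delta)_e\,\Pi\mathbf 1_e\ne0$.

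Normalization changes $\kappa$ by a fixed factor. For $g=\kappa\|\cdot\|_1$, the vector $u_{t+1}$ is $u_t+Ax_t$ clipped entrywise to $[-\kappa,\kappa]$. By~\eqref{eq:admm}, linear losses with gradients of size $O(\kappa)$ can make the noiseless run follow
\[
x^\circ_1=\tfrac54\kappa w,\qquad x_2^\circ=-\tfrac54\kappa w,\qquad x^\circ_{T-1}=\tfrac32\kappa w,\qquad x_t^\circ=0\text{ otherwise}.
\]
For $2\le t\le T-2$, we get $u^\circ_t+Ax^\circ_t=-\frac\kappa4\mathbf 1_e$. For $t\in\{1,T-1\}$, entry $e$ of $u^\circ_t+Ax^\circ_t$ is $\frac54\kappa$, and the other entries are at most $\frac34\kappa$ in absolute value. So the deviation from this run follows our linear model exactly, as long as that model has $\|u_t+Ax_t\|_\infty\le\kappa/4$. By Gaussian tails, this fails with probability at most $2mTe^{-\Omega(\kappa^2)}$. That probability tends to $0$ when $c_2$ is large.
\end{proof}

\section{Extension to Strongly Convex Losses and Reused Data}\label{sec:sc}

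We now allow $f_t\sim_\Delta f_t'$ for every $t$, as in full-batch training. Composition bounds the divergence after $T$ iterations by $T\eps$. For gradient descent with strongly convex losses, the divergence is in fact bounded independently of $T$~\cite{CYS}. For ADMM, the answer depends on the stopping rule.

\begin{theorem}[Fixed versus Random Stopping]\label{th:sc}
Let $0<\mu<1/\eta$, and let all losses be $\mu$-strongly convex.
\begin{compactitem}
\item[(a)] For every instance and every $N$, $\ \frac1N\sum_{t=1}^N\KL(x_t\|x'_t)\le\Delta^2/(\mu^2\sigma^2)$.
\item[(b)] For all large $T$, there is an instance with $n=1$, $m=2$ and quadratic losses that do not change with $t$, such that $\KL(x_T\|x'_T)\ge c_3T\eps$. Here $c_3>0$ depends only on $\eta\mu$.
\end{compactitem}
\end{theorem}

\begin{proof}
Normalization replaces $\mu$ by $\eta\mu<1$ and preserves $\Delta/\mu$.

(a) Use no steering, and let $\gamma_t=\nabla f'_{t+1}(x_t')-\nabla f_{t+1}(x_t)$. A gradient step is $(1-\mu)$-Lipschitz, so
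\[
\|\xi_t-\gamma_t\|^2\le\big((1-\mu)\|\xi_t\|+\Delta\big)^2\le(1-\mu)\|\xi_t\|^2+\Delta^2/\mu .
\]
Since $\ip{\nu_{t+1}}{\chi_t}\ge0$, Lemma~\ref{lem:energy} with $\theta=0$ gives $\En(\xi_{t+1},\nu_{t+1})\le\En(\xi_t,\nu_t)-\mu\|\xi_t\|^2+\Delta^2/\mu$. The initial differences are zero, so $\sum_{t\le N}\|\xi_t\|^2\le(N+1)\Delta^2/\mu^2$. For each $t$, apply Lemma~\ref{lem:steer} with the single steering step $b_{t-1}=-\xi_t$.

(b) Constants in this part may depend on $\mu$. In~\eqref{eq:lin}, take $A=\binom10$ and $\delta_t=\Delta/2$ for all $t$. Let $s=T^{-1/2}$. For $t\le T-2$, let $Q_t$ project onto the unit vector $(s,\sqrt{1-s^2})$, and write $u_t$ as $w_t$ times this vector. Then
\[
x_{t+1}=(1-\tfrac\mu2-s^2)x_t-\tfrac s2w_t+\delta_{t+1}+Z_{t+1},\qquad w_{t+1}=w_t+sx_t .
\]
The eigenvalues of this system are $\ell_1=1-s^2/\mu+O(s^4)$ and $\ell_2=1-\mu/2+O(s^2)$. After $j$ iterations, a unit impulse in $x$ contributes $s(\ell_1^j-\ell_2^j)/(\ell_1-\ell_2)$ to $w$, and $O(\ell_2^j+s^2)$ to $x$. Note that $\ell_1^T=\Omega(1)$. So in the second scenario, $w_{T-1}$ has mean $\Omega(\Delta\sqrt T)$ and $x_{T-1}$ has mean $O(\Delta)$. Both have variance $O(\sigma^2)$.

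Finally, let $Q_{T-1}$ project onto the line through $(1,1)$. Then
\[
x_T=\tfrac12(1-\mu)x_{T-1}-\tfrac12\sqrt{1-s^2}\,w_{T-1}+\delta_T+Z_T .
\]
Its two means differ by $\Omega(\Delta\sqrt T)$, and its variance is $O(\sigma^2)$. Apply Fact~\ref{fact:div} and Lemma~\ref{lem:realize}.
\end{proof}

\section{Potential Improvements}\label{sec:improve}

By Theorems~\ref{th:lower} and~\ref{th:fixed}, a better guarantee requires a restriction on the instances or a change to the algorithm. One inexpensive change is to smooth the regularizer, which makes the dual variable forget slowly.

\begin{proposition}[Smooth Regularizers]\label{prop:smooth}
Let $B=-\I$, let $A$ be arbitrary, and let $g$ be $(\beta/\theta)$-smooth with $0<\theta\le1$. If two scenarios differ at user $i$, then for all $T\geq1$ and $\alpha\ge1$,
\[
\D_\alpha(x_{i+T}\|x'_{i+T})\le\alpha\eps\big(2\theta+8(1+\theta)^{-T}\big).
\]
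\end{proposition}

\begin{proof}
Use the run of Lemma~\ref{lem:first}. In normal form, $u_{t+1}=\nabla g(y_t)$ and $g$ is $\frac1\theta$-smooth. Hence $\ip{\nu_{t+1}}{\chi_t}\ge\theta\|\nu_{t+1}\|^2$. Since $\En_{t+1}\le\|p_t\|_M^2+\|\nu_{t+1}\|^2$, Lemma~\ref{lem:energy} gives $(1+\theta)\En_{t+1}+\|\nu_{t+1}\|_R^2\le\En_t$. By~\eqref{eq:En},
\[
\|\xi_T\|_M^2\le2\big(\En_T+\|\nu_T\|_R^2\big)\le2\En_{T-1}\le4(1+\theta)^{-T}\Delta^2 .
\]
Subtract $\xi_T$ from $b_{T-1}$, and apply the second part of Lemma~\ref{lem:steer}.
\end{proof}

The choice $\theta=2\ln T/T$ gives the factor $O(\log T/T)$. A $\Lambda$-Lipschitz regularizer can be replaced by its Moreau envelope with this smoothness. That changes its values by at most $\Lambda^2\ln T/(\beta T)$.

Two questions remain open. First, the dimension in Theorem~\ref{th:lower} grows with $N$, and the exponent may be larger in fixed dimension. Second, we have not determined the rate under random stopping for the $\ell_1$ regularizer alone.

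\section{Conclusion}

When the constraint matrix has dependent rows, the unmasked dual variable of ADMM can keep a user's data and reveal it at a prescribed time. It cannot reveal the data at many times. Summed over $N$ iterations, the divergences of the primal iterates are at most a constant times $\eps N^{(\sqrt3-1)/2}$, and this bound is attained. Random stopping therefore protects every user, for all linear constraints, at the optimal rate $N^{-(3-\sqrt3)/2}$.

\end{document}
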